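# Tight Variance Bounds for Uncorrelated Fixed-Size Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority sampling keeps $k\ge2$ of $n$ weights and returns unbiased, pairwise uncorrelated estimates. We study the infimum of the total variance over all methods with these properties, including offline ones. It always lies between $\frac{k}{k-1}$ and $2$ times the total variance of threshold sampling with $k$ expected samples, and both constants are best possible. The factor is exactly $\frac{k}{k-1}$ if no weight exceeds a $\frac1{k+1}$ fraction of the total. If some weight is at least a $\frac1k$ fraction, and the threshold sample size has variance above an absolute constant, the factor is $\frac{k}{k-1}$ if and only if no item carries more than a $\frac1k$ fraction of threshold sampling's total variance. Priority sampling achieves $\frac{k}{k-1}$ only when the $k$ largest weights are equal, and it can be arbitrarily far from optimal.

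## 1 Background

Fix integers $n>k\ge2$ and weights $w_1\ge\dots\ge w_n>0$ with total $W$. A sampling method replaces the weights by random estimates $\hat w_1,\dots,\hat w_n$, most of which are zero. Any subset sum $\sum_{i\in\mathcal I}w_i$ can then be estimated by $\sum_{i\in\mathcal I}\hat w_i$. When the estimates are pairwise uncorrelated, variances add over every subset, so the usual measure of quality is the *total variance* $\sum_i\operatorname{Var}[\hat w_i]$.

### 1.1 Threshold Sampling

Let $z$ be the unique number with $\sum_i\min(1,w_i/z)=k$, and define
$$p_i=\min(1,w_i/z),\qquad r_i=p_i(1-p_i),\qquad d=\sum_{i=1}^n r_i>0.$$
Threshold sampling keeps each item $i$ independently with probability $p_i$, and gives it the estimate $w_i/p_i=\max(w_i,z)$. The sample size has mean $k$ and variance $d$. The variance of item $i$ and the total variance are
$$v_i=z^2r_i\qquad\text{and}\qquad V=z^2d.$$
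No unbiased method with at most $k$ expected samples has total variance below $V$ [Duffield et al., 2007]. If $w_1<W/k$, then $z=W/k$ and $V=W^2/k-\sum_iw_i^2$. Otherwise $p_1=1$.

### 1.2 Priority Sampling

Priority sampling [Ohlsson, 1998; Duffield et al., 2007] draws independent $u_i\sim\operatorname{Unif}[0,1]$ and keeps the $k$ items with the smallest ratios $u_i/w_i$. A kept item receives the estimate $\max(w_i,1/\tau)$, where $\tau$ is the $(k+1)^{\text{st}}$ smallest ratio.

**Fact 1** ([Duffield et al., 2007; Szegedy, 2006]). *These estimates are unbiased and pairwise uncorrelated, and their total variance is at most $\frac{W^2}{k-1}$.*

Daliri et al. [2023] give a short proof of this bound and of Szegedy's refinement
$$\sum_{i=1}^n\operatorname{Var}[\hat w_i]\le\frac{W^2-\sum_iw_i^2}{k-1}-\sum_{i\ge k}w_i^2. \tag{1}$$
Szegedy also proved that the total variance is at most that of threshold sampling with $k-1$ expected samples. Each of these guarantees replaces $k$ by $k-1$. We ask how much of this loss is unavoidable.

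### 1.3 Uncorrelated Sampling

An *uncorrelated $k$-sample* is a square-integrable random vector $\hat w\in\mathbb R^n$ that always has at most $k$ nonzero entries and satisfies
$$\mathbb E[\hat w_i]=w_i\ \text{ for all }i,\qquad \mathbb E[\hat w_i\hat w_j]=w_iw_j\ \text{ for all }i\ne j.$$
Its distribution may depend on the weights in any way. Let $\mathrm{OPT}$ be the infimum of its total variance. Our lower bounds allow negative estimates, while our constructions use only non-negative ones.

**Theorem 2.** *For all weights,*
$$\frac{k}{k-1}\,V\le\mathrm{OPT}\le2V.$$
*For every $k$, both constants are best possible.*

The lower bound is a short application of Cauchy–Schwarz. Most of our work goes into showing that it is often the exact answer.

**Theorem 3.** *If $w_1\le\frac{W}{k+1}$, then*
$$\mathrm{OPT}=\frac{k}{k-1}\,V=\frac{W^2-k\sum_iw_i^2}{k-1}.$$
*This value is attained by a method that keeps exactly $k$ items and has $\operatorname{Var}[\hat w_i]=\frac{k}{k-1}v_i$ for every $i$. For $k\ge3$, the constant $\frac1{k+1}$ cannot be increased.*

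**Theorem 4.** *There is an absolute constant $d_0$ such that the following hold whenever $d\ge d_0$.*

*(a) $\mathrm{OPT}\le\frac{K}{K-1}V$, where $K=\min\left(k,\lfloor V/\max_iv_i\rfloor\right)$.*

*(b) If $w_1\ge W/k$, then $\mathrm{OPT}=\frac{k}{k-1}V$ if and only if $\max_iv_i\le V/k$.*

To our knowledge, the previous bounds on $\mathrm{OPT}$ were $V$ from below and the variance of priority sampling from above; see [Szegedy and Thorup, 2007]. The ratio of these two is unbounded (Corollary 12). If correlations are allowed, VarOpt attains $V$ with exactly $k$ samples [Cohen et al., 2011], and Wang and Li [2026] give sharp worst-case bounds on the whole covariance matrix. Those methods preserve the total $W$ exactly, so their estimates cannot be uncorrelated.

## 2 Main Analysis

We write $\mathbf 1_S$ for the indicator vector of a set $S$, $e_i$ for the $i^{\text{th}}$ basis vector, and $|x|$ for the number of ones in $x\in\{0,1\}^n$.

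### 2.1 Lower Bounds

Given an uncorrelated $k$-sample, put $Y_i=\hat w_i/\max(w_i,z)$, so that $\mathbb E[Y_i]=p_i$. Let $\mathcal S$ be a set of exactly $k$ indices containing the support of $Y$. Let $\bar Y=\frac1k\sum_iY_i$ and $Y'=\bar Y\mathbf 1_{\mathcal S}$.

**Claim 5.** $\displaystyle\sum_i\operatorname{Var}[\hat w_i]\ \ge\ z^2\sum_i\operatorname{Var}[Y_i]\ =\ \frac{k}{k-1}\left(V+z^2\,\mathbb E\|Y-Y'\|^2\right).$

*Proof.* The inequality holds because $\max(w_i,z)\ge z$. For the equality, let $U=\sum_i\operatorname{Var}[Y_i]$. The $Y_i$ are uncorrelated, so $\mathbb E[(\sum_iY_i)^2]=k^2+U$. Also $\|Y-Y'\|^2=\sum_iY_i^2-\frac1k(\sum_iY_i)^2$. Hence
$$\mathbb E\|Y-Y'\|^2=\sum_ip_i^2+U-\frac{k^2+U}{k}=\frac{k-1}{k}\,U-d.\qquad\square$$

Next we derive a necessary condition for this bound to be tight.

**Claim 6.** *Suppose $\mathrm{OPT}=\frac{k}{k-1}V$. Then there are numbers $\lambda_S\ge0$, indexed by the $k$-element sets $S$, such that*
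$$\sum_{S\ni i,j}\lambda_S=p_ip_j\qquad\text{for all }i\ne j. \tag{2}$$
*If also $p_1=1$, then $\max_iv_i\le V/k$.*

*Proof.* Take a sequence of uncorrelated $k$-samples whose total variance tends to $\mathrm{OPT}$. By Claim 5, $\mathbb E\|Y\|^2$ stays bounded and $\mathbb E\|Y-Y'\|^2\to0$. Thus $\mathbb E[Y_i'Y_j']\to p_ip_j$ for $i\ne j$. The numbers $\lambda_S=\mathbb E[\bar Y^2\,\mathbb 1[\mathcal S=S]]$ are bounded and satisfy $\sum_{S\ni i,j}\lambda_S=\mathbb E[Y_i'Y_j']$. Passing to a convergent subsequence gives (2).

Summing (2) over $j\neq i$ gives
$$\sum_{S\ni i}\lambda_S=\frac{p_i(k-p_i)}{k-1}=p_i+\frac{r_i}{k-1}.$$
Suppose $p_1=1$ and $i\ne1$. By (2), the sets containing both $1$ and $i$ have total weight $p_i$. So the sets containing $i$ but not $1$ have total weight $\frac{r_i}{k-1}$. Summing over $i\ne1$ shows that the sets avoiding $1$ have total weight $\frac{d}{k(k-1)}$. Therefore $r_i\le d/k$. $\square$

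When the variance is concentrated on a few items, the loss can be larger.

**Claim 7.** *Fix $1\le\ell<m\le k$. Take $k-\ell$ items of weight $H$ and $m$ items of weight $1$. Then $\liminf_{H\to\infty}\mathrm{OPT}/V\ge\frac{m}{m-1}$.*

*Proof.* For $H\ge m/\ell$ we have $z=m/\ell$ and $V=m^2/\ell-m$. It suffices to consider a sequence of uncorrelated $k$-samples whose total variance stays bounded as $H\to\infty$.

Let $L$, $M$ and $U$ be the sum, the sum of squares, and the total variance of the estimates of the unit items. Then $\mathbb E[L]=m$, $\mathbb E[L^2]=m^2+U$ and $\mathbb E[M]=m+U$.

Let $\mathcal E$ be the event that every item of weight $H$ has a nonzero estimate. By Chebyshev's inequality, $\Pr[\mathcal E]\to1$. Since $\mathbb E[L^2]$ is bounded, $\mathbb E[L\,\mathbb 1_{\mathcal E}]\to m$, and so $\mathbb E[L^2\mathbb 1_{\mathcal E}]\ge m^2-o(1)$. On $\mathcal E$, at most $\ell$ unit items are kept. Cauchy–Schwarz therefore gives
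$$M\ge\frac{L^2}{m}+\left(\frac1\ell-\frac1m\right)L^2\,\mathbb 1_{\mathcal E}.$$
Taking expectations, $U\ge U/m+V-o(1)$. $\square$

### 2.2 A Construction for Light Weights

By Claim 5, when all $p_i<1$ we should look for a sample whose $k$ nonzero estimates are equal. Priority sampling produces one if its input weights are equal. So we first equalize the weights by pairwise independent rounding, making sure that at least $k$ items survive.

The next claim provides this rounding. Its cases of $k=1$ and of equal marginals follow from [Ramachandra and Natarajan, 2023].

**Claim 8.** *Let $k$ be any integer, and let $\pi\in[0,1]^n$ satisfy $\sum_i\pi_i\ge k+1$. There are pairwise independent random bits $B_1,\dots,B_n$ with $\mathbb E[B_i]=\pi_i$ such that $|B|\ge k$ always.*

*Proof.* We must show that the vector of all $\pi_i$ and all $\pi_i\pi_j$ ($i<j$) is a convex combination of the corresponding vectors for points $x\in\{0,1\}^n$ with $|x|\ge k$. By the separating hyperplane theorem, it suffices to prove the following. If $f$ is a multilinear polynomial of degree at most two that is non-negative at these points, then $f\ge0$ on
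$$P=\Big\{\pi\in[0,1]^n:\sum_i\pi_i\ge k+1\Big\}.$$

We use induction on $n$, for all $k$ at once. If $k\le0$, multilinearity makes $f$ non-negative on the whole cube. This covers every case with $n\le1$ and $P\ne\emptyset$.

Let $k\ge1$, and let $\pi$ minimize $f$ on $P$. If some $\pi_i$ is $0$ or $1$, substitute its value and apply the induction hypothesis with $k$ or $k-1$, respectively. If $\pi\in(0,1)^n$ and $\sum_i\pi_i>k+1$, then $f$ is affine in $\pi_1$ and locally minimal, hence constant in $\pi_1$. We can then raise $\pi_1$ to $1$ and return to the previous case.

It remains to treat $\pi\in(0,1)^n$ with $\sum_i\pi_i=k+1$. Minimality within this hyperplane gives
$$f(\pi+\delta)=f(\pi)+\lambda\sum_i\delta_i+\tfrac12\delta^\top A\delta\qquad\text{for all }\delta\in\mathbb R^n,$$
where $\lambda\in\mathbb R$ and $A$ is symmetric with zero diagonal. Moreover, the form $\langle x,y\rangle=x^\top Ay$ is positive semidefinite on vectors whose entries sum to zero.

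Let $q=\mathbf 1-\pi$ and $s=\sum_iq_i=n-k-1$, a positive integer. Put $g=q/s$ and $a_i=e_i-g$. The entries of each $a_i$ sum to zero, and $\sum_iq_ia_i=0$. For a set $J$ of size $s+1$, define
$$\sigma=\sum_{i\in J}a_i,\qquad\Phi(J)=\sum_{i\in J}\langle a_i,\sigma-a_i\rangle.$$

We first express $f(\pi)$ through $\Phi(J)$. The zero diagonal of $A$ gives $\langle a_i,a_i\rangle+2\langle a_i,g\rangle+\langle g,g\rangle=0$. Summing over $i\in J$ yields $\langle\sigma+g,\sigma+g\rangle=\Phi(J)-s\langle g,g\rangle$. Since $\mathbf 1-\mathbf 1_J=\pi-(\sigma+g)$ and $\mathbf 1=\pi+sg$, we obtain
$$s\,f(\mathbf 1-\mathbf 1_J)+f(\mathbf 1)=(s+1)f(\pi)+\frac s2\,\Phi(J).$$
The left side is non-negative because $\mathbf 1-\mathbf 1_J$ has $k$ ones. So it is enough to find $J$ with $\Phi(J)\le0$.

Choose $J$ to minimize $\Phi$. Exchanging $i\in J$ for $l\notin J$ cannot decrease $\Phi$, so
$$\langle a_l,\sigma-a_i\rangle\ge\langle a_i,\sigma-a_i\rangle. \tag{3}$$
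Let $\beta=\sum_{l\notin J}q_l>0$ and $b=\sum_{i\in J}q_ia_i=-\sum_{l\notin J}q_la_l$. Then $\sum_{i\in J}\pi_i=\beta+1$ and $\sum_{i\in J}\pi_i(\sigma-a_i)=\beta\sigma+b$. Multiplying (3) by $\pi_iq_l$ and summing over $i$ and $l$ gives
$$-\langle b,\beta\sigma+b\rangle\ \ge\ \beta\Big(\Phi(J)-\langle b,\sigma\rangle+\sum_{i\in J}q_i\langle a_i,a_i\rangle\Big).$$
Hence $\beta\,\Phi(J)\le-\langle b,b\rangle-\beta\sum_{i\in J}q_i\langle a_i,a_i\rangle\le0$. $\square$

*Proof of Theorem 3.* Apply Claim 8 with $\pi_i=w_i/w_1$, and give weight $w_1$ to each item with $B_i=1$. If there are exactly $k$ such items, keep them all. Otherwise take a priority sample of $k$ of them. By Fact 1, the estimates have finite variance and
$$\mathbb E[\hat w_i\mid B]=w_1B_i,\qquad\mathbb E[\hat w_i\hat w_j\mid B]=w_1^2B_iB_j\quad(i\ne j).$$
Since the $B_i$ are pairwise independent, $\hat w$ is an uncorrelated $k$-sample.

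Its $k$ nonzero entries are equal, so $\hat w_i\sum_j\hat w_j=k\hat w_i^2$. Taking expectations gives $w_iW+\operatorname{Var}[\hat w_i]=k(w_i^2+\operatorname{Var}[\hat w_i])$. That is,
$$\operatorname{Var}[\hat w_i]=\frac{w_i(W-kw_i)}{k-1}=\frac{k}{k-1}\,v_i.$$
Claim 5 shows that the resulting total variance is optimal.

For the last statement, let $k\ge3$ and take the $k+1$ weights $1+\delta,1+\delta,1,\dots,1$ with $\delta>0$ arbitrarily small. Each $k$-element set omits one item. So the left side of (2) has the form $\Lambda-\lambda_i-\lambda_j$, where $\lambda_i$ is the weight of the set omitting $i$ and $\Lambda=\sum_i\lambda_i$. Thus (2) would force $p_1p_2+p_3p_4=p_1p_3+p_2p_4$. This fails because $p_1=p_2>p_3=p_4$. By Claims 5 and 6, $\mathrm{OPT}>\frac{k}{k-1}V$. $\square$

### 2.3 A Construction for Arbitrary Weights

Let $p\in[0,1]^n$ have an integer sum. A *design for $p$* is a random $x\in\{0,1\}^n$ with $\mathbb E[x]=p$ and constant $|x|$. Every design satisfies
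$$\sum_{j\ne i}\operatorname{Cov}(x_i,x_j)=-p_i(1-p_i). \tag{4}$$

**Fact 9** ([Sampford, 1967]). *Every such $p$ has a design with $\operatorname{Cov}(x_i,x_j)\le0$ for all $i\ne j$.*

A proof is included in Appendix A. Using a design for the threshold probabilities gives total variance $V$, but with correlated estimates. We cancel the correlations by occasionally outputting a different set $T$ with very large estimates. The larger $T$ is, the less variance this adds.

**Claim 10.** *Let $x$ be a design for the threshold probabilities $p$, and let $2\le K\le k$. Suppose there is a random $K$-element set $T$ with*
$$\operatorname{Cov}(x_i,x_j)=-\frac{d}{K(K-1)}\Pr[i,j\in T]\qquad\text{for all }i\ne j. \tag{5}$$
*Then there is a sequence of non-negative uncorrelated $k$-samples along which $\operatorname{Var}[\hat w_i]\to\frac{K}{K-1}v_i$ for every $i$.*

*Proof.* By (4) and (5), $\Pr[i\in T]=Kr_i/d$. For small $\eta>0$, let
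$$y=\begin{cases}x&\text{with probability }1-\eta,\\[2pt] \sqrt{\dfrac{d}{\eta K(K-1)}}\ \mathbf 1_T&\text{with probability }\eta.\end{cases}$$
As $\eta\to0$,
$$\mathbb E[y_i]\to p_i,\qquad\mathbb E[y_iy_j]\to p_ip_j\ \ (i\ne j),\qquad\mathbb E[y_i^2]\to p_i+\frac{r_i}{K-1}.$$
In particular, $\gamma_{ij}=\mathbb E[y_i]\,\mathbb E[y_j]/\mathbb E[y_iy_j]-1$ tends to $0$.

To remove the remaining correlations, take independent uniform signs $s_{ij}$, independent of $y$, and set
$$\xi=\mathbf 1+\sum_{i<j}s_{ij}\sqrt{|\gamma_{ij}|}\,\big(e_i+\operatorname{sgn}(\gamma_{ij})e_j\big).$$
Then $\mathbb E[\xi_i]=1$, $\mathbb E[\xi_i\xi_j]=1+\gamma_{ij}$, and $\xi\to\mathbf 1$ uniformly. For small $\eta$, the estimates $\hat w_i=w_i\xi_iy_i/\mathbb E[y_i]$ therefore form a non-negative uncorrelated $k$-sample. Their variances tend to $(w_i/p_i)^2\frac{K}{K-1}r_i=\frac{K}{K-1}v_i$. $\square$

*Proof of Theorem 2.* The lower bound is Claim 5, and Theorem 3 shows that it is attained. For the upper bound, take $x$ from Fact 9 and let $T=\{i,j\}$ with probability $-2\operatorname{Cov}(x_i,x_j)/d$. These probabilities sum to $1$ by (4), so Claim 10 applies with $K=2$. Claim 7 with $\ell=1$ and $m=2$ shows that the constant $2$ is best possible. $\square$

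For larger $K$, we choose $T$ first and then build a design to match it. This requires the following claim, proved in Appendix B.

**Claim 11.** *Let $\varepsilon=10^{-6}$, and suppose $d$ exceeds a sufficiently large absolute constant. Let $c_{ij}=c_{ji}$, for $i\ne j$, satisfy*
$$\sum_{j\ne i}c_{ij}=r_i\qquad\text{and}\qquad0\le c_{ij}\le(1+\varepsilon)\frac{r_ir_j}{d}.$$
*Then there is a design for $p$ with $\operatorname{Cov}(x_i,x_j)=-c_{ij}$ for all $i\ne j$.*

*Proof of Theorem 4.* We have $K=\min(k,\lfloor d/\max_ir_i\rfloor)$. Since $k\ge d$ and $r_i\le\frac14$, it follows that $K\ge d$ once $d\ge1$. Choose $d_0\ge1+1/\varepsilon$ large enough for Claim 11.

The numbers $Kr_i/d$ lie in $[0,1]$ and sum to $K$. By Fact 9, there is a random $K$-element set $T$ with these marginals and with $\Pr[i,j\in T]\le K^2r_ir_j/d^2$. Put $c_{ij}=\frac{d}{K(K-1)}\Pr[i,j\in T]$. Then $\sum_{j\ne i}c_{ij}=r_i$ and
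$$0\le c_{ij}\le\frac{K}{K-1}\cdot\frac{r_ir_j}{d}\le(1+\varepsilon)\frac{r_ir_j}{d}.$$
Claim 11 gives a design satisfying (5), and Claim 10 proves (a).

If $\max_iv_i\le V/k$, then $K=k$, so (a) and Claim 5 give $\mathrm{OPT}=\frac{k}{k-1}V$. The converse in (b) is Claim 6, because $w_1\ge W/k$ implies $p_1=1$. $\square$

The weights in Claim 7 have $K=m$ and $d=\ell(m-\ell)/m$. Taking $\ell=\lfloor m/2\rfloor$ shows that the factor $\frac{K}{K-1}$ in (a) is best possible for all sufficiently large $K\le k$.

## 3 Discussion and Comparison to Priority Sampling

We can now locate priority sampling within the class of uncorrelated methods.

**Corollary 12.** *The total variance of priority sampling is at least $\frac{k}{k-1}V$, with equality if and only if $w_1=w_k$. For every $k$, its ratio to $\mathrm{OPT}$ is unbounded over choices of the weights.*

*Proof.* The inequality is Claim 5. Suppose $w_1=w_k$. Then $w_1<W/k$, so $Y=\hat w/z$. If $1/\tau\ge w_1$, all kept items have estimate $1/\tau$. Otherwise the sample is $\{1,\dots,k\}$ and all kept items have estimate $w_1$. Thus $Y=Y'$, and equality holds.

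Suppose $w_1>w_k$. If $w_1>z$, the inequality in Claim 5 is strict, because item $1$ is missed with positive probability and so has positive variance. If $w_1\le z$, then $Y=\hat w/z$. When $u_1,\dots,u_k$ are near $0$ and the other $u_i$ are near $1$, the sample is $\{1,\dots,k\}$ and $1/\tau<w_1$. On this event $\hat w_1>\hat w_k$, so $\mathbb E\|Y-Y'\|^2>0$.

Finally, take $k-1$ items of weight $H\ge2$ and two items $a,b$ of weight $1$. Here $V=2$, so $\mathrm{OPT}\le4$. Let $\tau_a$ be the largest ratio $u_j/w_j$ with $j\ne a$, so that $\tau_a\le\max(u_b,1/H)$. As in [Daliri et al., 2023], condition on $\tau_a$. Item $a$ is then kept with probability $\tau_a$, with estimate $1/\tau_a$. Hence
$$\operatorname{Var}[\hat w_a]=\mathbb E[1/\tau_a]-1\ge\mathbb E[\min(1/u_b,H)]-1=\ln H.\qquad\square$$

Duffield et al. [2007] already observed that priority sampling can be much worse than threshold sampling in boundary cases. Theorem 2 shows that a fixed budget and zero covariances account for at most a factor of $2$ of that loss.

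Appendix B of [Daliri et al., 2023] summarizes Szegedy's theorem as a match between the two methods, for all weights, up to a factor $\frac{k}{k-1}$. That factor should be read as a ratio of sample sizes. For variances at the same sample size, Corollary 12 shows that the inequality goes the other way.

**How much can be gained?** When $w_1\le\frac{W}{k+1}$, the gain is small, and Theorem 3 determines it. The bound (1) can be lowered by exactly $\sum_{i<k}w_i^2$. Szegedy's bound from $k-1$ threshold samples can be lowered by exactly $\frac1{k-1}\sum_iw_i^2$. In this range, priority sampling is optimal if and only if $w_1=w_k$.

With heavy items, more is possible. Let $2d_0\le\ell<k$, and take $k-\ell$ items of large weight $H$ together with $m\ge\max(k,2\ell)$ unit items. As $H\to\infty$, priority sampling spends $\ell$ samples on the unit items. By Fatou's lemma and Corollary 12, its total variance is at least $\frac{\ell}{\ell-1}V-o(1)$. Theorem 4 gives $\mathrm{OPT}=\frac{k}{k-1}V$. The relative loss thus drops from $\frac1{\ell-1}$ to $\frac1{k-1}$, because our construction occasionally gives the slots of the heavy items to light ones.

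**Limitations.** Our constructions are offline, and we make no claims about their running time or their use for coordinated sampling. The one in Section 2.3 uses rare, very large estimates and reaches its bound only in the limit.

Some such limit is necessary when $p_1=1$. Attaining $\frac{k}{k-1}V$ would force $Y=Y'$, and hence $\operatorname{Var}[Y_i]=\frac{k}{k-1}r_i$ by the calculation in the proof of Theorem 3. Then $Y_1=1$ almost surely, so $\bar Y=1$ and $\sum_iY_i$ has variance zero. This contradicts $d>0$.

For $k\ge3$, we have not fully characterized when $\mathrm{OPT}=\frac{k}{k-1}V$ in two ranges: $\frac{W}{k+1}<w_1<\frac Wk$, and $w_1\ge\frac Wk$ with $d<d_0$. We also have no general formula for $\mathrm{OPT}$ when equality fails.

## Appendix A: Proof of Fact 9

Let $m=\sum_ip_i$ and $r_i=p_i(1-p_i)$. If $p\in\{0,1\}^n$, take $x=p$. Otherwise let $X$ have independent Bernoulli entries with mean $p$, and write $N_{-I}=\sum_{i\notin I}X_i$. Sampford's design reweights the distribution of $X$ by $h(X)/Z$, where
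$$h(x)=\mathbb 1[|x|=m]\sum_ix_i(1-p_i),\qquad Z=\mathbb E[h(X)]=\sum_ir_i\Pr[N_{-\{i\}}=m-1]>0.$$

Let $g(x)=\max(0,m-|x|)$, and let $\mathbb E_i$ average over coordinate $i$. Then
$$g-\mathbb E_ig=-(x_i-p_i)\,\mathbb 1[|x|-x_i\le m-1].$$
Checking the cases $|x|<m$, $|x|=m$ and $|x|>m$ shows that $h=g-\sum_i(g-\mathbb E_ig)$. For $\chi_I=\prod_{i\in I}(X_i-p_i)$, it follows that
$$\mathbb E[h\chi_I]=(1-|I|)\,\mathbb E[g\chi_I].$$
Taking $|I|=1$ shows that the design has mean $p$. The second difference of $g$ in coordinates $i,j$ is $\mathbb 1[N_{-\{i,j\}}=m-1]$. So taking $|I|=2$ shows that the covariances are $-c^0_{ij}$, where
$$c^0_{ij}=\frac{r_ir_j\Pr[N_{-\{i,j\}}=m-1]}{Z}\ \ge\ 0. \tag{6}$$
This proves the fact. $\square$

## Appendix B: Proof of Claim 11

Coordinates with $p_i\in\{0,1\}$ are deterministic and have $c_{ij}=0$. We discard them and use the notation of Appendix A for the rest. For a set $I$, write $r^I=\prod_{i\in I}r_i$.

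We start from Sampford's design, whose covariances are close to Hájek's [1964] approximation $-r_ir_j/d$. We then correct them along alternating four-cycles. Similar corrections are used for fractional clique decompositions; see [Montgomery, 2017].

**Step 1: Estimates for Sampford's design.** We use a local limit theorem of Platonov; see [Pitman, 1997]. There is an absolute constant $C$ such that every sum $N$ of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2>0$, satisfies
$$\left|\sigma\Pr[N=t]-\tfrac1{\sqrt{2\pi}}\,e^{-(t-\mu)^2/(2\sigma^2)}\right|\le C/\sigma\qquad\text{for all integers }t.$$
Thus, as $d\to\infty$, uniformly over $p$, $|I|\le8$ and $|t-m|\le8$,
$$\Pr[N_{-I}=t]=\frac{1+o(1)}{\sqrt{2\pi d}}\qquad\text{and}\qquad Z=(1+o(1))\frac{d}{\sqrt{2\pi d}}.$$
By (6), $c^0_{ij}\le(1+\varepsilon)r_ir_j/d$ for large $d$.

Let $X'$ be an independent copy of $X$, and let $R$ count the indices with $(X_i,X'_i)=(1,0)$. Let $\widetilde\Pr$ be the distribution of $(X,X')$ reweighted by $R\,\mathbb 1[|X|=m]/Z$. Since $\mathbb E[R\mid X]=\sum_iX_i(1-p_i)$, the vector $X$ follows Sampford's design under $\widetilde\Pr$.

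Let $\mathcal G$ be an event that fixes $(X_i,X_i')$ for all $i\in I$, where $|I|\le7$. Suppose $t$ of these pairs have $X_i=1$, and $t'$ of them equal $(1,0)$. Then
$$\mathbb E\big[R\,\mathbb 1[|X|=m]\ \big|\ \mathcal G\big]=t'\Pr[N_{-I}=m-t]+\sum_{i\notin I}r_i\Pr[N_{-(I\cup\{i\})}=m-t-1]=(1+o(1))Z.$$
So for large $d$, every event $\mathcal G$ depending on at most seven of the pairs satisfies
$$\tfrac12\Pr[\mathcal G]\le\widetilde\Pr[\mathcal G]\le2\Pr[\mathcal G]. \tag{7}$$

**Step 2: Decomposing the correction.** Let $\mathcal D$ be the space of symmetric matrices with zero diagonal and zero row sums, with the norm
$$\|\Delta\|=\max\Big(\max_{i\ne j}\frac{|\Delta_{ij}|}{r_ir_j},\ \max_i\frac1{r_i}\sum_j|\Delta_{ij}|\Big).$$
We need to add $\Delta=c^0-c\in\mathcal D$ to the covariance matrix. Both $c_{ij}$ and $c^0_{ij}$ lie in $[0,M_{ij}]$, where $M_{ij}=(1+\varepsilon)r_ir_j/d$. Hence $|\Delta_{ij}|\le2\varepsilon r_ir_j$ for $d\ge1/\varepsilon$. Also
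$$\sum_j|\Delta_{ij}|\le\sum_{j\ne i}\big(2M_{ij}-c_{ij}-c^0_{ij}\big)\le2\varepsilon r_i.$$
So $\|\Delta\|\le2\varepsilon$.

For an ordered quadruple $Q=(i,j,a,b)$, define
$$G_Q=(e_i-e_j)(e_a-e_b)^\top+(e_a-e_b)(e_i-e_j)^\top,\qquad\theta_Q=\frac{\Delta_{ia}r_jr_b}{2d^2}.$$
In set notation, we identify $Q$ with its set of entries. Since $\Delta$ has zero row sums,
$$\sum_Q\theta_QG_Q=\sum_{i,a}\Delta_{ia}\,(e_i-r/d)(e_a-r/d)^\top=\Delta.$$

Fix the entries in a nonempty set of positions, and sum $|\theta_Q|$ over the other positions.

- A free $j$ or $b$ contributes a factor $1$. A fixed one contributes $r_j/d$ or $r_b/d$.
- The term $|\Delta_{ia}|$ contributes at most $\|\Delta\|r_ir_a$ if both $i$ and $a$ are fixed, and at most $\|\Delta\|r_i$ or $\|\Delta\|r_a$ if only one is.
- If neither is fixed, it contributes at most $\|\Delta\|d$. Then $j$ or $b$ is fixed, which cancels the factor $d$.

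The elements of a set $I$ can be assigned to distinct positions in at most $24$ ways. So for every nonempty $I$,
$$\sum_{Q\supseteq I}|\theta_Q|\le12\|\Delta\|\,r^I. \tag{8}$$

Call $Q$ *proper* if its four entries are distinct, in which case $G_Q\in\mathcal D$. An improper $Q$ with $\theta_Q\ne0$ has $i\ne a$, so it satisfies one of the five relations $j=i$, $j=a$, $j=b$, $b=i$, $b=a$. Under each of the first three, $Q$ is determined by $(i,a,b)$, its set of entries is $\{i,a,b\}$, and $|\theta_Q|\le\frac1d\sum_{j'}|\theta_{(i,j',a,b)}|$. The last two are symmetric. By (8), the improper quadruples containing $I$ therefore have $\sum|\theta_Q|\le60\|\Delta\|r^I/d$.

Each row of $G_Q$ has absolute sum at most $4$, and $G_Q$ is supported on $Q\times Q$. Consequently the remainder
$$\Delta'=\Delta-\sum_{Q\text{ proper}}\theta_QG_Q=\sum_{Q\text{ improper}}\theta_QG_Q$$
lies in $\mathcal D$ and satisfies $\|\Delta'\|\le\frac{240}{d}\|\Delta\|\le\frac12\|\Delta\|$ for $d\ge480$. Repeating the argument on $\Delta'$ and summing the geometric series, we obtain coefficients $\Theta_Q$ on the proper quadruples with
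$$\Delta=\sum_Q\Theta_QG_Q,\qquad\sum_{Q\supseteq I}|\Theta_Q|\le48\varepsilon\,r^I\quad\text{for all }I\ne\emptyset. \tag{9}$$

**Step 3: Applying the correction.** Draw $(X,X')$ from $\widetilde\Pr$, and let $F=\{i:X_i\ne X'_i\}$. Independently mark each proper $Q$ with probability $\alpha_Q=4|\Theta_Q|/r^Q$, which is at most $1$ by (9). Call $Q=(i,j,a,b)$ *active* if it is marked and $Q\subseteq F$. Call it *usable* if it is active, it meets no other active quadruple, and $X_i\ne X_j$ and $X_a\ne X_b$. Let $\beta_Q$ be the probability that $Q$ is usable.

Before reweighting, the event $\{Q\subseteq F,\ X_i\ne X_j,\ X_a\ne X_b\}$ has probability $4r^Q$. If $Q'$ meets $Q$, the event $\{Q\cup Q'\subseteq F\}$ has probability at most $2^7r^{Q\cup Q'}$. By (7) and a union bound,
$$\beta_Q\ge\alpha_Q\Big(2r^Q-256\sum_{Q'\ne Q,\ Q'\cap Q\ne\emptyset}\alpha_{Q'}\,r^{Q\cup Q'}\Big).$$
Here $\alpha_{Q'}r^{Q\cup Q'}=4|\Theta_{Q'}|\,r^Q/r^{Q\cap Q'}$. Grouping by the $15$ possible intersections and using (9), the sum is at most $15\cdot4\cdot48\,\varepsilon r^Q=2880\,\varepsilon r^Q$. Since $256\cdot2880\,\varepsilon<1$, we get $\beta_Q\ge4|\Theta_Q|$. So $\kappa_Q=4\Theta_Q/\beta_Q$ lies in $[-1,1]$, where we set $\kappa_Q=0$ if $\beta_Q=0$.

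Independently for each usable $Q=(i,j,a,b)$, draw signs $\zeta,\zeta'$ with mean zero and $\mathbb E[\zeta\zeta']=\kappa_Q$, and set
$$x_i=\frac{1+\zeta}2,\qquad x_j=\frac{1-\zeta}2,\qquad x_a=\frac{1+\zeta'}2,\qquad x_b=\frac{1-\zeta'}2.$$
Usable quadruples are disjoint, so this is well defined. Let $x$ agree with $X$ elsewhere. Then $|x|=m$.

Suppose first that we run this step with every $\kappa_Q$ replaced by $0$. Condition on $X+X'$ and on the marks. These determine $F$, the active quadruples, and $R$. So $X$ is uniform over the assignments to $F$ with $R$ ones. Swapping $X_i,X_j$ or $X_a,X_b$ in a usable quadruple changes neither the number of ones nor the set of usable quadruples. These swaps partition the assignments into classes, and $x$ is uniform in the class of $X$. Hence $x$ still follows Sampford's design.

Now restore the values $\kappa_Q$. Given $X$, $X'$ and the marks, the mean of $x$ does not change, while its second-moment matrix changes by $\frac14\sum_{Q\text{ usable}}\kappa_QG_Q$. Therefore $\mathbb E[x]=p$, and the covariance matrix differs from Sampford's by
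$$\frac14\sum_Q\beta_Q\kappa_QG_Q=\sum_Q\Theta_QG_Q=\Delta.$$
We conclude that $\operatorname{Cov}(x_i,x_j)=-c^0_{ij}+\Delta_{ij}=-c_{ij}$ for all $i\ne j$. $\square$
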